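\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Error Bound for\\ High Dimensional Empirical Bayes Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouyang and Liang bounded the misclassification error of the Independence Rule in terms of the $L_2$ error of a thresholded estimator of the normalized mean difference. We give a short, self-contained proof of their theorem. The grand mean is independent of the direction of the classifier, so its whole effect is one standard normal variable, and the theorem reduces to one second moment bound. The argument removes a fourth moment condition, two growth conditions and the sparsity factor in the bound. It also shows how fast the signal may grow before asymptotic optimality is lost.
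\end{abstract}

\section{Introduction}

In gene expression studies and many other applications, a classifier has to be trained on far fewer observations than there are features. Its accuracy then depends on how well a long and sparse vector of mean differences is estimated.

We consider two equally likely classes $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. Put $\mu=(\mu_1+\mu_2)/2$, $d=\mu_1-\mu_2$ and $D=\mathrm{diag}(\sigma_{11},\dots,\sigma_{pp})$. The Bayes rule assigns $X$ to class 1 when
\[
\delta_{OPT}(X)=(X-\mu)^t\Sigma^{-1}d>0 .
\]
The training data are independent observations $X_{kj}$, $j=1,\dots,n$, from each class $k=1,2$, where $n\ge2$. Let $\hat\mu$ be their grand mean, $\hat d$ the difference of the two class means, and $\hat D$ the diagonal matrix of the pooled sample variances $\hat\sigma_{ii}$. The normalized mean difference and its sample version are
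\[
\eta=\sqrt{n/2}\,D^{-1/2}d,\qquad y=(Y_1,\dots,Y_p)^t=\sqrt{n/2}\,\hat D^{-1/2}\hat d .
\]
An estimator $\hat\eta$ computed from $y$ induces the Independence Rule, which chooses class 1 when
\[
\hat\delta(X)=(X-\hat\mu)^t\hat D^{-1/2}\hat\eta>0 .
\]

\citet{bickel2004} showed that ignoring correlations in this way can be much better than Fisher's rule when $p\gg n$. \citet{fan2008} and \citet{shao2011} showed that the mean difference must be regularized too, since noise otherwise accumulates over the coordinates. Empirical Bayes classifiers were proposed by \citet{greenshtein2009} and \citet{dicker2016}. The main theorem of \citet[Theorem 1]{ouyang2017} applies to a general thresholded estimator $\hat\eta$ and converts its $L_2$ error into a bound on the error of $\hat\delta$.

Their proof, the only one known to us, treats the numerator and the denominator of the standardized margin of $\hat\delta$ separately. It replaces $\hat D$ by $D$ using a lemma of \citet{fan2008}. It controls the null coordinates by a tail inequality for the $t$ distribution and two fourth moment calculations, and it splits the numerator into a main term and seven remainders.

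In this paper we avoid that expansion. Given the direction of $\hat\delta$, the error in $\hat\mu$ adds to the numerator a normal variable whose standard deviation is a constant multiple of the denominator. Their ratio therefore needs no estimate. What remains is controlled by a single number, the distance between the direction and $\eta$.

The ingredients are familiar. The closest argument is that of \citet{girard2009}, who studies particular thresholding rules for diagonal $\Sigma$. He separates the error in the midpoint from the error in the direction, averages the errors of the sample variances against the signal, and shows that the direction error enters quadratically. He makes the midpoint and the direction independent by splitting the sample, which is unnecessary for equal class sizes. Conditioning on $\hat d$ is standard in the exact distribution theory of Fisher's rule; see, for example, \citet{bodnar2017}. Removing all null coordinates on one event is also standard \citep[Theorem 3]{fan2008}, \citep[Lemma 2]{shao2011}. Our contribution is to combine these ideas into a short proof of the general theorem. No result from these papers is used.

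Section 2 states the theorems, Section 3 discusses them, and Appendix A contains the proofs.

\section{From the Estimation Error to the Classification Error}

Let $\theta=(\mu_1,\mu_2,\Sigma)$. Given the training data, an observation from class 1 is misclassified with probability
\begin{equation}\label{eq:psi}
W(\hat\delta,\theta)=\Phi(-\Psi),\qquad
\Psi=\frac{(\mu_1-\hat\mu)^t\hat D^{-1/2}\hat\eta}
{\sqrt{\hat\eta^t\hat D^{-1/2}\Sigma\hat D^{-1/2}\hat\eta}},
\end{equation}
where $\Phi$ is the standard normal distribution function. When $\hat\eta=0$ we let the rule guess at random, which amounts to setting $0/0=0$.

Write $R=D^{-1/2}\Sigma D^{-1/2}$ for the correlation matrix and $S$ for the support of $\eta$. We use the parameter space of \citet{ouyang2017}, with their sparsity assumption included:
\[
\Theta=\{\theta:\ d^tD^{-1}d=C_p,\ \ \lambda_{\max}(R)\le\lambda_1,\ \ k_1<\sigma_{ii}<k_2\text{ for all }i,\ \ |S|=s_n\}.
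\]
Here $\lambda_1\ge1$ and $0<k_1<k_2$ are constants, while $p$, $C_p>0$ and $s_n\geq 1$ may vary with $n$. The estimation error is measured by a number $\varepsilon_n$ such that $\E_\theta\|\hat\eta_S-\eta_S\|^2\le\varepsilon_n$ on $\Theta$.

In worst case statements the data are drawn from the same $\theta$ at which the error is evaluated. (If the data were held fixed, a common shift of $\mu_1$ and $\mu_2$ would push the error of any nonconstant linear rule to 1.) Thus all $O_p$ and $o_p$ terms are uniform over $\Theta$. As usual they may have either sign, and inequalities involving them hold with probability tending to one. The worst case error $W(\hat\delta)$ is the supremum in the stochastic order,
\[
P(W(\hat\delta)>x)=\sup_{\theta\in\Theta}P_\theta(W(\hat\delta,\theta)>x).
\]

To find the benchmark, put $\lambda=\min(\lambda_1,s_n)$, so that $\lambda=\lambda_1$ once $s_n\ge\lambda_1$. The block of $R$ indexed by $S$ has trace $s_n$. Hence
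\begin{equation}\label{eq:R}
x^tRx\le\lambda\|x\|^2\le\lambda_1\|x\|^2\qquad\text{for all $x$ supported on $S$.}
\end{equation}
The Bayes rule has error $\Phi(-\Delta/2)$, where $\Delta^2=d^t\Sigma^{-1}d=(2/n)\eta^tR^{-1}\eta$. Since $\|\eta\|^4\le(\eta^tR\eta)(\eta^tR^{-1}\eta)$, we have $\Delta^2\ge C_p/\lambda$. This bound is sharp. Indeed, take $\eta$ constant on $S$, give the features in $S$ a common correlation $\varrho\in[0,1)$, and set all other correlations to zero. Then $\eta$ is a top eigenvector of $R$, and its eigenvalue $1+(s_n-1)\varrho$ can equal or approach $\lambda$. So the worst case Bayes error is
\begin{equation}\label{eq:opt}
W(\delta_{OPT})=\Phi(-m),\qquad m=\inf_{\Theta}\frac{\Delta}{2}=\frac{\sqrt{C_p}}{2\sqrt{\lambda}} .
\end{equation}

\begin{definition}
The rule $\hat\delta$ is called asymptotically optimal when $W(\hat\delta)/W(\delta_{OPT})\to_p1$, and asymptotically sub-optimal when $W(\hat\delta)-W(\delta_{OPT})\to_p0$.
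\end{definition}

We need one condition on the estimator. It is Condition 1 of \citet{ouyang2017}, with the divergence of the threshold required in their Remark 1.

\begin{condition}\label{cond}
There is a sequence $b_n\to\infty$ such that $\hat\eta_i=0$ whenever $|Y_i|\le b_n$.
\end{condition}

\begin{theorem}\label{thm:main}
Let $\hat\eta$ satisfy Condition \ref{cond}, and let $n\to\infty$ with $\log p=o(n)$ and $\log(p-s_n)=o(b_n^2)$. Then, uniformly over $\theta\in\Theta$,
\begin{equation}\label{eq:first}
W(\hat\delta,\theta)\le\Phi\left(-\frac{\sqrt{n/8}\,C_p-O_p(\sqrt{\varepsilon_n/n})-O_p(\sqrt{\varepsilon_nC_p})-O_p(\sqrt{C_p})}
{\sqrt{\lambda_1}\,\big(\sqrt{nC_p/2}+O_p(\sqrt{\varepsilon_n})\big)}\,(1+o_p(1))\right).
\end{equation}
If in addition $\varepsilon_n/n=o(C_p)$ and $nC_p\to\infty$, then
\begin{equation}\label{eq:second}
W(\hat\delta,\theta)\le\Phi\left(-\frac{\sqrt{C_p}}{2\sqrt{\lambda_1}}\,(1+o_p(1))\right).
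\end{equation}
In that case $\hat\delta$ is asymptotically sub-optimal, and it is asymptotically optimal if $C_p$ is bounded.
\end{theorem}

Theorem \ref{thm:main} contains Theorem 1 of \citet{ouyang2017}. Their version of \eqref{eq:first} has the larger term $\sqrt{s_n\varepsilon_n/n}$ in place of $\sqrt{\varepsilon_n/n}$. They also assume $\sup_{i\notin S}\E\hat\eta_i^4<\infty$ and $b_n^2/n\to0$ throughout, and $\sqrt{s_n\varepsilon_n}/n=o(C_p)$ for the second part.

\begin{remark}
The estimator need not be a function of $y$ alone. The proof allows any function of the centered observations $X_{kj}-\hat\mu$ and of independent random numbers. This includes random batching of the features and tuning by cross validation.
\end{remark}

\begin{remark}
The bounds \eqref{eq:first} and \eqref{eq:second} are proved one parameter at a time. They hold on any subset of $\Theta$, including a single point, with $\varepsilon_n$ bounding the risk on that subset only. The optimality statements hold on any subset that satisfies \eqref{eq:opt}.
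\end{remark}

When $C_p\to\infty$ both errors tend to zero, and their ratio is more delicate than their difference. The same estimates settle this case.

\begin{theorem}\label{thm:strong}
Assume the conditions for \eqref{eq:first}, and let $C_p\to\infty$ and $\varepsilon_n=o(n)$. Then $\hat\delta$ is asymptotically optimal if and only if $C_p=o(n)$.
\end{theorem}

Theorem 2 of \citet{ouyang2017} asserts optimality when $C_p\to\infty$, $\varepsilon_nC_p=o(n)$ and $\sqrt{s_n\varepsilon_n}=o(n)$. These conditions imply $\varepsilon_n=o(n)$, and they imply $C_p=o(n)$ if $\varepsilon_n$ is bounded away from zero. In that case their assertion follows from Theorem \ref{thm:strong}. In general the condition $C_p=o(n)$ has to be added; see Remark \ref{rem:example}.

\section{Discussion}

The proof of Theorem \ref{thm:main} needs little from the data. The null coordinates vanish together with high probability, so their moments are irrelevant. The sample variances need only a uniform lower bound, because their errors are averaged against $\eta_i^2$. The error in $\hat\mu$ matters in one direction only, so it brings in no factor $s_n$.

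Normality and equal class sizes are both used for this last point. With unequal sizes the midpoint of the class means is correlated with $\hat d$, and a bias term appears. It would be useful to have an equally short argument for that case and for sub-Gaussian features.

\appendix
\section{Proofs of the Theorems}

Throughout we write
\[
a=\|\eta\|=\sqrt{nC_p/2},\qquad u_i=\sqrt{\hat\sigma_{ii}/\sigma_{ii}},\qquad v_i=\hat\eta_i/u_i,\qquad r=\|v-\eta\| .
\]
Thus $v$ is the direction of $\hat\delta$ in standardized coordinates.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: an identity.}
Let $\xi=\sqrt{2n}\,D^{-1/2}(\mu-\hat\mu)\sim N_p(0,R)$. Substituting $\mu_1-\hat\mu=D^{1/2}(\eta+\xi)/\sqrt{2n}$ and $\hat D^{-1/2}\hat\eta=D^{-1/2}v$ in \eqref{eq:psi} gives
\begin{equation}\label{eq:id}
\sqrt{2n}\,\Psi=\frac{\eta^tv}{\sqrt{v^tRv}}+Z,\qquad Z=\frac{\xi^tv}{\sqrt{v^tRv}} .
\end{equation}
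The grand mean is uncorrelated with the centered observations $X_{kj}-\hat\mu$, so by normality it is independent of them. The vector $v$ depends on the data only through the centered observations. Hence $Z\sim N(0,1)$ given any $v\ne0$, and $Z=O_p(1)$.

\medskip\noindent
\emph{Step 2: the size of $r$.}
Let $A$ be the event that $u_i\ge1/2$ for all $i$ and $|u_iY_i|\le b_n/2$ for all $i\notin S$. We have $(2n-2)u_i^2\sim\chi^2_{2n-2}$, and $u_iY_i\sim N(0,1)$ for $i\notin S$. Markov's inequality with $\E\exp(-\chi^2_{2n-2})=3^{-(n-1)}$, together with the normal tail bound, gives
\[
P(A^c)\le p\,(\sqrt e/3)^{n-1}+2(p-s_n)e^{-b_n^2/8}\to0 .
\]
On $A$, Condition \ref{cond} forces $v_i=0=\eta_i$ for $i\notin S$, while for $i\in S$
\[
|v_i-\eta_i|\le2|\hat\eta_i-u_i\eta_i|\le2|\hat\eta_i-\eta_i|+2|1-u_i|\,|\eta_i| .
\]
Since $\E(1-u_i)^2\le\E(1-u_i^2)^2=1/(n-1)$, it follows that
\begin{equation}\label{eq:r}
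\E(r^21_A)\le8\varepsilon_n+\frac{8a^2}{n-1}.
\end{equation}
In particular $r=O_p(\sqrt{\varepsilon_n})+o_p(a)$.

\medskip\noindent
\emph{Step 3: the two bounds.}
On $A$, the Cauchy--Schwarz inequality and \eqref{eq:R} give
\[
\eta^tv\ge a(a-r),\qquad \sqrt{v^tRv}\le\sqrt{\lambda_1}\,(a+r).
\]
The denominator in \eqref{eq:id} may be enlarged only if the numerator is nonnegative. So put $q=a+r$ if $r\le a$, and $q=\sqrt{v^tRv/\lambda_1}$ otherwise. In both cases $q>0$, $|q-a|\le r$ and
\[
\sqrt{2n}\,\Psi\ge\frac{a(a-r)}{\sqrt{\lambda_1}\,q}+Z .
\]
By Step 2, both $a-r$ and $q$ have the form $(a+O_p(\sqrt{\varepsilon_n}))(1+o_p(1))$. Also $qZ=O_p(a)+O_p(\sqrt{\varepsilon_n})$. Over a common denominator the bound therefore reads
\[
\sqrt{2n}\,\Psi\ge\frac{a^2-O_p(\sqrt{\varepsilon_n})-O_p(a\sqrt{\varepsilon_n})-O_p(a)}{\sqrt{\lambda_1}\,(a+O_p(\sqrt{\varepsilon_n}))}\,(1+o_p(1)).
\]
Dividing by $\sqrt{2n}$ gives \eqref{eq:first}. The additional conditions say that $\sqrt{\varepsilon_n}=o(a)$ and $a\to\infty$. The right side is then $a(1+o_p(1))/\sqrt{\lambda_1}$, which gives \eqref{eq:second}. None of the probability bounds depends on $\theta$, so both results are uniform.

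\medskip\noindent
\emph{Step 4: optimality.}
Step 3 used $\lambda_1$ only through \eqref{eq:R}, so \eqref{eq:second} also holds with $\lambda$. Because $x\Phi'(x)$ is bounded, this gives $W(\hat\delta,\theta)\le\Phi(-m)+o_p(1)$ uniformly over $\Theta$.

For the reverse inequality, choose $\theta_n\in\Theta$ with $\Delta/2\le m+1/n$. By \eqref{eq:id} and $(\eta^tv)^2\le(\eta^tR^{-1}\eta)(v^tRv)$, at $\theta_n$ we have
\begin{equation}\label{eq:lower}
\Psi\le m+1/n+Z/\sqrt{2n}.
\end{equation}
Thus $W(\hat\delta,\theta_n)\ge\Phi(-m)-o_p(1)$, and so $W(\hat\delta)-\Phi(-m)\to_p0$. If $C_p$ is bounded, then $\Phi(-m)$ is bounded away from zero and $W(\hat\delta)/\Phi(-m)\to_p1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
By \eqref{eq:r}, $r^2=O_p(\varepsilon_n+C_p)=o_p(a^2)$. We may therefore work on $A\cap\{r<a\}$, where $v\ne0$ and
\[
2\eta^tv=\|v\|^2+(a^2-r^2)\ge2\|v\|\sqrt{a^2-r^2}\ge2\|v\|\,(a-r^2/a).
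\]
Using \eqref{eq:R}, \eqref{eq:id} and $a=m\sqrt{2n\lambda}$, we obtain
\begin{equation}\label{eq:quad}
m(\Psi-m)\ge-\frac{r^2}{2n\lambda}+\frac{mZ}{\sqrt{2n}} .
\end{equation}

Suppose $C_p=o(n)$. Then \eqref{eq:quad} gives $\Psi\ge m-o_p(1/m)$ uniformly over $\Theta$, and \eqref{eq:lower} gives $\Psi\le m+o_p(1/m)$ at $\theta_n$. Since $\Phi(-x)\sim\Phi'(x)/x$ as $x\to\infty$, we have $\Phi(-m+o_p(1/m))/\Phi(-m)\to_p1$. This proves optimality.

Conversely, put $h=1/\sqrt{2n}\geq 1/n$. At $\theta_n$ the event $Z\le-2$ has probability tending to $\Phi(-2)$. On this event \eqref{eq:lower} gives $\Psi\le m-h$, and hence
\[
W(\hat\delta,\theta_n)\ge\int_m^\infty\Phi'(x-h)\,dx\ge e^{mh-h^2/2}\,\Phi(-m).
\]
Optimality therefore forces $mh=\sqrt{C_p/(8\lambda n)}\to0$.
\end{proof}

\begin{remark}\label{rem:example}
The conditions of Theorem 2 of \citet{ouyang2017} do not imply $C_p=o(n)$. Take $p=C_p=n$, $s_n=\lambda_1=1$ and $b_n=n^{1/4}$, so that the nonzero entry $\eta_l$ equals $\pm n/\sqrt2$. Let $\hat\eta_i=(n/\sqrt2)\,\mathrm{sign}(Y_i)1\{|Y_i|>b_n\}$. For large $n$ we have $\hat\eta=\eta$ on the event
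\[
A\cap\{u_l\le2,\ |u_lY_l-\eta_l|\le b_n/2\}.
\]
By the normal and chi-squared tail bounds, its complement has probability smaller than any power of $1/n$. So $\varepsilon_n\to0$ and $\sup_{i\notin S}\E\hat\eta_i^4\to0$, and all their conditions hold. By Theorem \ref{thm:strong}, this rule is not asymptotically optimal.
\end{remark}

\end{document}
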